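\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\cG{\mathcal G}\def\cH{\mathcal H}\def\cJ{\mathcal J}
\def\cL{\mathcal L}\def\cF{\mathcal F}\def\cU{\mathcal U}
\def\P{\mathsf P}\def\E{\mathsf E}\def\R{\mathbb R}\def\ud{\mathrm d}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title[Lie brackets and the rate of vanishing noise]{Lie brackets and the rate of vanishing noise\\ in stopper vs.\ singular controller games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bovo, De Angelis and Palczewski regularise a degenerate game between a stopper and a singular controller by an independent noise of size $\gamma$, and they bound the error by $C\gamma$ for Lipschitz payoffs. We ask when the noise already present in the game makes this error smaller. We take a smooth cost of control, a smooth compactly supported terminal payoff and a bounded $\alpha$-H\"older running payoff, $0<\alpha\le1$. The general bound is then $C\gamma^{2\alpha/(1+\alpha)}$. We show that its sharpness depends on the Lie brackets of weight $w$ with $w(1-\alpha)<2$, where the drift counts twice. Suppose that these brackets span $\R^d$ uniformly, and that the coefficients either belong to $C_b^\infty$ or consist of a linear drift and a constant diffusion matrix. Then the error is smaller by a power of $\gamma$. If instead they span at no point of an open set on which the coefficients are smooth, the general bound is attained in the worst case over a H\"older ball. For Kolmogorov's diffusion the exponent can thus be improved exactly when $\alpha>1/3$. For periodic real-analytic coefficients, the linear rate for Lipschitz payoffs can be improved exactly when H\"ormander's condition holds everywhere.
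\end{abstract}

\maketitle

\section{Introduction}

This paper concerns zero-sum games in which one player pushes a diffusion in $\R^d$, paying in proportion to the distance pushed, and the other decides when to stop. The diffusion matrix may be singular. Bovo, De Angelis and Palczewski \cite{BDP} treat such games by adding $\gamma\widetilde W$ to the dynamics, where $\widetilde W$ is an independent Brownian motion. The perturbed game falls within the theory of \cite{BDI}, and its value $u^\gamma$ converges to the value $v$ of the original game. For smooth payoffs they prove $|u^\gamma-v|\le C\gamma$, with a constant that depends on the payoffs through their Lipschitz constants \cite[Thm.~4.3]{BDP}. Rougher payoffs are reached by a second approximation, which gives no rate.

That bound is the same for a deterministic system as for a hypoelliptic one. Without control, a hypoelliptic diffusion spreads in every direction, and a little additional noise should hardly matter. The controller, however, acts in every direction and at unbounded speed, so he can work against this spreading. We ask whether hypoellipticity still improves the rate, and which Lie brackets contribute.

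The answer depends on the H\"older exponent $\alpha\in(0,1]$ of the running payoff. Under our standing assumptions (Assumptions \ref{ass:sde} and \ref{ass:fgh}) one always has
\begin{equation}\label{eq:intro}
|u^\gamma-v|\le C\gamma^{2\alpha/(1+\alpha)}.
\end{equation}
Give weight $1$ to the diffusion vector fields and weight $2$ to the Stratonovich drift, and call a bracket of total weight $w$ \emph{short} if $w(1-\alpha)<2$. For $C_b^\infty$ coefficients, and for linear dynamics with additive noise, we improve the exponent in \eqref{eq:intro} whenever the short brackets span $\R^d$ uniformly (Theorem \ref{thm:fast}). In particular, if the brackets of weight at most $k$ span uniformly, the rate $\gamma$ for Lipschitz payoffs becomes $\gamma^\beta$ for every $\beta<1+1/(4k+1)$. Conversely, suppose that the coefficients are smooth on an open set and the short brackets span at no point of it. Then \eqref{eq:intro} is attained in the worst case over a H\"older ball (Theorem \ref{thm:sharp}). For $\alpha<1$ this can happen even though the diffusion is hypoelliptic.

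The threshold has a simple heuristic meaning. A bracket of weight $w$ moves the state by $\delta$ in time $\delta^{2/w}$, so undoing its effect costs about $\delta^{1-2/w}$ per unit of time. On that scale the running payoff varies by $\delta^\alpha$. The short brackets are those that are too expensive to undo.

This reasoning is not a proof, because a controller who is pushing anyway can modulate his effort at little cost. Our proof of the faster rate estimates second differences of the value along the controlled path, and nowhere else. It rests on the strict convexity of the Euclidean ball. Where the gradient of the value oscillates, its local average lies strictly inside the gradient constraint, so pushing in \emph{any} direction is wasteful. A good control is therefore nearly idle there. The smoothing effect of the uncontrolled diffusion then shows that the oscillation cannot persist. For the lower bound we construct the running payoff from a test function adapted to the short brackets.

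Games between a stopper and a singular controller go back to \cite{HSZ}. Besides \cite{BDI,BDP}, they have been studied with constrained control directions in \cite{BDP2}, and in one dimension in \cite{BD,BM}. The bound $C\gamma$ corresponds to the classical square-root rate of vanishing viscosity \cite{CL,JK}. The bound \eqref{eq:intro} is what the same method suggests for Lipschitz solutions and H\"older data, and we regard it only as a benchmark. Faster rates are known for first-order equations with uniformly convex Hamiltonians \cite{CD}. The variational inequality of the game is neither convex nor concave, and we know of no earlier rate for it that involves brackets. The numbers $1-2/k$, for odd $k$, also occur as critical H\"older exponents of the drift for weak uniqueness in Kolmogorov chains \cite{CM}.

Several of our tools have precedents. Averaging a subsolution over nearby trajectories is related to Krylov's shaking of coefficients \cite{Kr}. Estimating second derivatives only along trajectories is in the spirit of Evans's adjoint method \cite{Ev}. The comparison with a simpler process on a short time window comes from \cite{FP}; see also \cite{Ro}. The rescaled charts in Section \ref{sec:sharp} are those of Nagel, Stein and Wainger \cite{NSW}.

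Section \ref{sec:setting} contains the model and the statements. Section \ref{sec:prelim} proves \eqref{eq:intro} and recalls two known results. The faster rate is obtained in Section \ref{sec:fast} and the lower bounds in Section \ref{sec:sharp}.

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, the operator norm and the length of an interval. The open ball with centre $0$ and radius $s$ is $B_s$, and $e_1,\dots,e_d$ is the standard basis. The symbols $\nabla$, $D^2$ and $\Delta$ denote the spatial gradient, Hessian and Laplacian. Functions in $C_b^\infty$ are bounded together with all their derivatives. Vector fields are identified with first-order operators, and $[V,V']=VV'-V'V$. Constants $C$ may change from line to line.

\section{Setting and Main Results}\label{sec:setting}

Fix $T>0$ and a probability space with a filtration $(\cF_s)$ satisfying the usual conditions. It carries independent $(\cF_s)$-Brownian motions $W$ and $\widetilde W$ of dimensions $d'$ and $d$. We write $\E_t$ and $\P_t$ for conditioning on $\cF_t$. A \emph{control} is an adapted c\`adl\`ag process $\xi$ in $\R^d$, with $\xi_{0-}=0$, whose total variation $\nu$ satisfies $\E[\nu_T^2]<\infty$. We write $\ud\xi=n\,\ud\nu$ with $|n|=1$. For $\gamma\in[0,1]$ the state $X=X^{\gamma,\xi}$ solves
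\begin{equation}\label{eq:sde}
X_s=x+\int_0^sb(X_u)\,\ud u+\int_0^s\sigma(X_u)\,\ud W_u+\gamma\widetilde W_s+\xi_s .
\end{equation}
Set $\cL=\frac12\mathrm{tr}(\sigma\sigma^\top D^2)+\langle b,\nabla\rangle$ and $\cL^\gamma=\cL+\frac{\gamma^2}2\Delta$. For a stopping time $\tau\le T-t$, the controller pays
\[
\cJ^\gamma_{t,x}(\xi,\tau)=\E\Big[g(t+\tau,X_\tau)+\int_0^\tau h(t+s,X_s)\,\ud s+\int_{[0,\tau]}f(t+s)\,\ud\nu_s\Big].
\]
A constant discount rate can be absorbed into $f,g,h$. We define
\[
u^\gamma(t,x)=\inf_\xi\sup_\tau\cJ^\gamma_{t,x}(\xi,\tau),\qquad v=u^0 .
\]
These are the upper values of \cite{BDP}. Their equality with the lower values is not used below.

\begin{assumption}[Dynamics]\label{ass:sde}
The coefficients $b$ and $\sigma$ are of class $C^1$ and globally Lipschitz.
\end{assumption}

\begin{assumption}[Payoffs]\label{ass:fgh}
The function $f$ is smooth, strictly positive and non-increasing on $[0,T]$. The function $g\ge0$ is smooth, has compact support in $[0,T]\times\R^d$, and satisfies $|\nabla g|\le f$. For some $\alpha\in(0,1]$ and $M>0$, the function $h$ belongs to the set $\cH^\alpha_M$ of continuous functions with
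\[
0\le h\le M,\qquad |h(t,x)-h(t,y)|\le M|x-y|^\alpha .
\]
\end{assumption}

Both assumptions are in force throughout. In the upper bounds, constants depend on $h$ only through $\alpha$ and $M$.

\begin{proposition}\label{prop:general}
There is $C$ such that $|u^\gamma-v|\le C\gamma^{2\alpha/(1+\alpha)}$ on $[0,T]\times\R^d$ for all $\gamma\in(0,1]$.
\end{proposition}

Let $\sigma_1,\dots,\sigma_{d'}$ be the columns of $\sigma$ and put $\sigma_0=b-\frac12\sum_{j\ge1}(D\sigma_j)\sigma_j$, so that $\cL=\sigma_0+\frac12\sum_{j\ge1}\sigma_j^2$. Where the coefficients are smooth, a \emph{bracket} is a vector field
\[
[\,\cdots[[\sigma_{j_1},\sigma_{j_2}],\sigma_{j_3}],\dots,\sigma_{j_m}],\qquad m\ge1,\quad j_1\ge1,\quad j_2,\dots,j_m\ge0 .
\]
Its \emph{weight} $w$ is $m$ plus the number of indices equal to $0$. It is \emph{short} if $w(1-\alpha)<2$. For $\alpha=1$ all brackets are short.

\begin{assumption}[Spanning at weight $k$]\label{ass:H}
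One of the following holds.
\begin{itemize}
\item[(a)] $b,\sigma\in C_b^\infty$, and there is $c>0$ with $\sum_V\langle V(x),\zeta\rangle^2\ge c|\zeta|^2$ for all $x,\zeta\in\R^d$. The sum is over the brackets of weight at most $k$.
\item[(b)] $b(x)=Bx$, $\sigma$ is constant, $k=2m+1$, and the columns of $\sigma,B\sigma,\dots,B^m\sigma$ span $\R^d$.
\end{itemize}
\end{assumption}

The next two theorems are our main results.

\begin{theorem}\label{thm:fast}
Suppose that Assumption \ref{ass:H} holds with $k(1-\alpha)<2$, and set
\[
\mu=\frac{2-k(1-\alpha)}{4k+2}>0 .
\]
For every $\beta<2\alpha/(1+\alpha-\mu)$ there is $C$ such that $|u^\gamma-v|\le C\gamma^\beta$ on $[0,T]\times\R^d$ for all $\gamma\in(0,1]$.
\end{theorem}

\begin{theorem}\label{thm:sharp}
Suppose that $b$ and $\sigma$ are smooth on a non-empty open set $\cU$, and that the short brackets span $\R^d$ at no point of $\cU$. Let $f\equiv1$ and $g\equiv0$. There are $x\in\cU$ and $M,c>0$ with the following properties.
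\begin{itemize}
\item[(i)] For every sufficiently small $\gamma>0$ there is a smooth $h\in\cH^\alpha_M$ such that
\[
u^\gamma(0,x)-v(0,x)\ge c\,\gamma^{2\alpha/(1+\alpha)} .
\]
\item[(ii)] Let $\alpha<1$ and let $\omega(\gamma)\to0$ as $\gamma\to0$. There is a single $h\in\cH^\alpha_M$ such that $u^\gamma(0,x)-v(0,x)\ge\omega(\gamma)\gamma^{2\alpha/(1+\alpha)}$ along a sequence $\gamma\to0$.
\end{itemize}
\end{theorem}

Given $b,\sigma,\alpha$, call the rate \emph{improvable} if there is $\beta>2\alpha/(1+\alpha)$ such that, for all $f,g,M$, a bound $|u^\gamma-v|\le C\gamma^\beta$ holds uniformly over $h\in\cH^\alpha_M$.

\begin{corollary}\label{cor:iff}
\leavevmode
\begin{itemize}
\item[(i)] Suppose that Assumption \ref{ass:H} holds, and that the brackets of weight less than $k$ span $\R^d$ at no point of some non-empty open set. The rate is improvable if and only if $\alpha>1-2/k$.
\item[(ii)] Let $b(x)=Bx$ and let $\sigma$ be constant. The rate is improvable if and only if the columns of the matrices $B^m\sigma$ with $(2m+1)(1-\alpha)<2$ span $\R^d$.
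\item[(iii)] Let $\alpha=1$ and let $b,\sigma$ be real-analytic and $\mathbb Z^d$-periodic. The rate is improvable if and only if the brackets span $\R^d$ at every point.
\end{itemize}
\end{corollary}

For Kolmogorov's diffusion $\ud X^1=\ud W$, $\ud X^2=X^1\ud s$, we have $k=3$ and the threshold is $\alpha=1/3$. For $\sigma=e_1$ and $b=(0,\cos x_1,\sin x_1)$ in $\R^3$, we have $k=4$ and the threshold is $\alpha=1/2$.

We do not claim that the exponent in Theorem \ref{thm:fast} is optimal. Apart from Corollary \ref{cor:iff}(iii), we also leave open the case in which the short brackets span on a dense set but not uniformly.

We shall repeatedly use the following stability estimate. It involves only first moments.

\begin{lemma}\label{lem:stab}
Let $0\le t\le t'\le T$. For $i=1,2$, let $\zeta^i$ be adapted and c\`adl\`ag, and let $X^i_s=\zeta^i_s+\int_t^sb(X^i_u)\ud u+\int_t^s\sigma(X^i_u)\ud W_u$. Then
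\[
\E_t\sup_{[t,t']}|X^1-X^2|\le C\,\E_t\sup_{[t,t']}|\zeta^1-\zeta^2|,
\]
where $C$ depends only on $T$, the dimensions and the Lipschitz constants of $b,\sigma$.
\end{lemma}

\begin{proof}
The process $U=X^1-X^2-\zeta^1+\zeta^2$ is continuous and starts at $0$. By stopping, we may assume it is bounded. On an interval $[s,s+\ell]$ with $\ell\le1$, the Burkholder--Davis--Gundy inequality with exponent one gives
\[
\E_t\sup|U|\le\E_t|U_s|+C\sqrt\ell\,\big(\E_t\sup|U|+\E_t\sup|\zeta^1-\zeta^2|\big).
\]
Choose $\ell$ with $C\sqrt\ell\le1/2$ and iterate.
\end{proof}

\section{Preliminary estimates for the perturbed games}\label{sec:prelim}

The general bound comes from letting the controller of one game track the state of the other.

\begin{proof}[Proof of Proposition \ref{prop:general}]
Let $\{\gamma_1,\gamma_2\}=\{0,\gamma\}$. Fix a control $\xi$ and put $X=X^{\gamma_1,\xi}$. Divide the time interval into at most $C/\ell$ blocks of length at most $\ell\le1$. Let $X'$ follow \eqref{eq:sde} with noise level $\gamma_2$ and control $\xi$, with an additional jump at the start of each block that makes it equal to $X$. This defines a control $\xi'$.

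Let $S_m$ be the supremum of $|X'-X|$ over the $m$-th block. Lemma \ref{lem:stab} gives $\E S_m\le C\gamma\sqrt\ell$, and the additional jumps have total size at most $\sum_mS_m$. For every $\tau$,
\[
\cJ^{\gamma_2}_{t,x}(\xi',\tau)-\cJ^{\gamma_1}_{t,x}(\xi,\tau)
\le2f(0)\sum_m\E S_m+MT\max_m(\E S_m)^\alpha
\le C\Big(\frac\gamma{\sqrt\ell}+(\gamma\sqrt\ell)^\alpha\Big).
\]
Take $\ell=\gamma^{2(1-\alpha)/(1+\alpha)}$, then the supremum over $\tau$ and the infimum over $\xi$.
\end{proof}

We need the following part of the theory of non-degenerate games. It is contained in \cite[Thm.~3.3]{BDI}; see also \cite[Thm.~3.2]{BDP}.

\begin{theorem}\label{thm:BDI}
Let $\gamma>0$ and let $h$ be smooth with compact support. Then $u^\gamma\in W^{1,2,p}_{loc}([0,T]\times\R^d)$ for all finite $p$, so $u^\gamma$ and $\nabla u^\gamma$ are continuous. Moreover $u^\gamma\ge g$, $u^\gamma(T,\cdot)=g(T,\cdot)$, $|\nabla u^\gamma|\le f$, and
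\[
\partial_tu^\gamma+\cL^\gamma u^\gamma+h\ge0\qquad\text{a.e.\ on }\{u^\gamma>g\}.
\]
\end{theorem}

The choice $\xi=0$ also shows that $0\le u^\gamma\le\sup g+MT$.

Let $(P_s)$ be the semigroup of \eqref{eq:sde} with $\gamma=0$ and $\xi=0$. The spanning condition enters the proof of Theorem \ref{thm:fast} only through the next estimate.

\begin{lemma}\label{lem:smooth}
Under Assumption \ref{ass:H} there is $C$ such that
\[
\|P_s\partial_iF\|_\infty\le Cs^{-k/2}\|F\|_\infty,\qquad F\in C_b^\infty(\R^d),\quad s\in(0,1],\quad i=1,\dots,d.
\]
\end{lemma}

\begin{proof}
In case (a) we can write $\partial_i=\sum_Vc_{iV}V$, with $c_{iV}\in C_b^\infty$ and $V$ ranging over the brackets of weight at most $k$. Hence every bracket is a $C_b^\infty$-combination of these finitely many. Under this condition Kusuoka \cite[Thm.~2]{Ku} proves that $\|P_sVF\|_\infty\le Cs^{-w/2}\|F\|_\infty$ for each bracket $V$ of weight $w$, all $F\in C_c^\infty$ and all $s\in(0,1]$. A cut-off extends this to $F\in C_b^\infty$. It remains to write $c_{iV}VF=V(c_{iV}F)-(Vc_{iV})F$.

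In case (b) the state at time $s$ is Gaussian. Its variance in a unit direction $\zeta$ is $\int_0^s|\sigma^\top e^{uB^\top}\zeta|^2\ud u$. The Taylor polynomial of degree $m$ of $u\mapsto\sigma^\top e^{uB^\top}\zeta$ has a coefficient bounded away from zero, uniformly in $\zeta$. The variance is therefore at least $cs^{2m+1}$. Gaussian integration by parts gives the claim.
\end{proof}

\section{Faster convergence under a bracket condition}\label{sec:fast}

In this section the hypotheses of Theorem \ref{thm:fast} hold. In particular, $\sigma\in C_b^\infty$. Until the final proof, $h$ is smooth with compact support.

Given a small $\gamma$, define a length $\delta$, a tolerance $\eta$, a time $\ell$ and a number $\Lambda$ by
\[
\delta^{1+\alpha-\mu}=\gamma^2,\qquad\eta=\delta^\mu,\qquad\ell=\delta^{2(1-\mu)/k},\qquad\Lambda=\gamma^2/\delta^2 .
\]
The definition of $\mu$ gives
\begin{equation}\label{eq:scales}
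\delta\ell^{-k/2}=\eta,\qquad\ell\Lambda=\eta^3,\qquad\delta\Lambda\eta=\delta^\alpha,\qquad\Lambda\ge\delta^{\alpha-1}\ge1 .
\end{equation}
Fix $\varepsilon\in(0,1)$, put $R=\delta^{-\varepsilon}$, and take $\gamma$ so small that $R>2$. We write $a\lesssim a'$ if $a\le CR^ma'$, where $m$ is an absolute constant and $C$ depends only on $\varepsilon,b,\sigma,k,f,g,\alpha,M,T$.

Fix $\gamma_1,\gamma_2\in(0,\gamma]$, a point $x$ and a control $\xi$. Put
\[
\phi=u^{\gamma_1},\qquad X=X^{\gamma_2,\xi},\qquad\cJ^*=\sup_\tau\cJ^{\gamma_2}_{0,x}(\xi,\tau).
\]
Our aim is to prove $\phi(0,x)-\cJ^*\lesssim\delta^\alpha$. We may therefore assume that
\begin{equation}\label{eq:wlog}
\cJ^*\le\phi(0,x).
\end{equation}

\subsection{Averaging around the controlled path}
Let $\Gamma$ be the matrix solution of
\[
\ud\Gamma_s=\sum_{j\ge1}D\sigma_j(X_s)\Gamma_s\,\ud W^j_s,\qquad\Gamma_0=I,
\]
and set $X^z=X+\delta\Gamma z$ for $z\in B_2$. Both $\Gamma$ and $\Gamma^{-1}$ solve linear equations with bounded coefficients. Their suprema thus have moments of all orders, bounded independently of $\xi$. Define
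\begin{align*}
\theta_R&=\inf\{s:|\Gamma_s|+|\Gamma_s^{-1}|\ge R\},\\
\theta&=\theta_R\wedge\inf\{s:(\phi-g)(s,X_s)\le4f(0)R\delta\}.
\end{align*}
Then $\P(\theta_R\le T)\le C\delta$ and $\theta\le T$. Since $\phi-g$ is $2f(0)$-Lipschitz in space, $(\phi-g)(s,X^z_s)>0$ for $s<\theta$ and $z\in B_2$. By Theorem \ref{thm:BDI}, for a.e.\ $z\in B_2$ both terms of
\begin{align*}
A^z_t={}&\int_0^{t\wedge\theta}(\partial_t\phi+\cL^{\gamma_1}\phi+h)(s,X^z_s)\,\ud s\\
&+\int_{[0,t\wedge\theta]}\int_0^1\Big(f(s)+\big\langle\nabla\phi\big(s,X^z_{s-}+\lambda(\xi_s-\xi_{s-})\big),n_s\big\rangle\Big)\ud\lambda\,\ud\nu_s
\end{align*}
are non-decreasing in $t$. They measure what the controller wastes along $X^z$, relative to $\phi$.

For $\psi\in C_c^\infty(B_2)$ and a matrix $G$, let
\[
\Psi_\psi(s,y,G)=\int\phi(s,y+\delta Gz)\psi(z)\,\ud z,\qquad
\Psi^\psi_t=\Psi_\psi(t\wedge\theta,X_{t\wedge\theta},\Gamma_{t\wedge\theta}),
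\]
and $\Psi^\psi_{0-}=\Psi_\psi(0,x,I)$. Only finitely many fixed kernels $\psi$ will be used, and constants may depend on them. Since $\phi$ is Lipschitz in space,
\begin{equation}\label{eq:meanzero}
|\Psi_\psi(s,y,G)|\lesssim\delta\qquad\text{if }\textstyle\int\psi=0\text{ and }|G|\le R .
\end{equation}

\begin{lemma}\label{lem:ito}
There is a continuous square-integrable martingale $N^\psi$, starting at $0$, such that
\begin{equation}\label{eq:ito}
\begin{aligned}
\Psi^\psi_t={}&\Psi^\psi_{0-}+N^\psi_t+\int A^z_t\psi(z)\,\ud z+\int_0^{t\wedge\theta}E^\psi_s\,\ud s\\
&-\Big(\int\psi\Big)\Big(\int_0^{t\wedge\theta}h(s,X_s)\,\ud s+\int_{[0,t\wedge\theta]}f(s)\,\ud\nu_s\Big),
\end{aligned}
\end{equation}
where, for $s<\theta$,
\begin{equation}\label{eq:error}
|E^\psi_s|\lesssim\delta^\alpha+\Lambda\sum_{i,j}\big|\Psi^{\partial_{ij}\psi}_s\big|\lesssim\delta\Lambda .
\end{equation}
\end{lemma}

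\begin{proof}
The process $X^z$ has drift $b(X)$. Its diffusion matrix with respect to $W$ is the matrix $\hat\sigma^z$ with columns $\sigma_j(X)+\delta D\sigma_j(X)\Gamma z$. Apply It\^o's formula along $X^z$ to smooth approximations of $\phi$, and integrate against $\psi(z)\ud z$. We can pass to the limit because the approximations converge in $W^{1,2,p}_{loc}$, they converge locally uniformly with their gradients, and $z\mapsto X^z_s$ has Jacobian at least $(\delta/R)^d$ before $\theta$. The stochastic integrands are bounded. This gives \eqref{eq:ito} with
\begin{align*}
E^\psi_s=\int\Big(&h(s,X_s)-h(s,X^z_s)+\langle b(X_s)-b(X^z_s),\nabla\phi(s,X^z_s)\rangle\\
&+\tfrac12\mathrm{tr}\big(S_s(z)D^2\phi(s,X^z_s)\big)+\tfrac12(\gamma_2^2-\gamma_1^2)\Delta\phi(s,X^z_s)\Big)\psi(z)\,\ud z,
\end{align*}
where $S_s(z)=\hat\sigma^z_s(\hat\sigma^z_s)^\top-\sigma\sigma^\top(X^z_s)$.

The terms containing $h$ and $b$ are $\lesssim\delta^\alpha$. Taylor's formula gives $|S_s|+|\nabla_zS_s|\lesssim\delta^2$. We also have $D_z[\nabla\phi(s,X^z_s)]=\delta D^2\phi(s,X^z_s)\Gamma_s$. One integration by parts in $z$ therefore shows that the term containing $S_s$ is $\lesssim\delta$. Two integrations by parts give
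\[
\int\Delta\phi(s,X^z_s)\psi(z)\,\ud z=\delta^{-2}\sum_{i,j}\big((\Gamma_s^\top\Gamma_s)^{-1}\big)_{ij}\Psi^{\partial_{ij}\psi}_s .
\]
This proves the first bound in \eqref{eq:error}. The second follows from \eqref{eq:meanzero} and \eqref{eq:scales}.
\end{proof}

Suppose now that $\psi$ is a probability density. Then $\Psi^\psi_{0-}\ge\phi(0,x)-C\delta$. On $\{\theta<\theta_R\}$, right-continuity gives $(\phi-g)(\theta,X_\theta)\le4f(0)R\delta$. Since $\phi$ is bounded and $\P(\theta_R\le T)\le C\delta$, we obtain $\E\Psi^\psi_T\le\E g(\theta,X_\theta)+CR\delta$. Taking expectations in \eqref{eq:ito} yields
\begin{equation}\label{eq:basic}
\phi(0,x)-\cJ^*+\E\int A^z_T\psi(z)\,\ud z\lesssim\delta^\alpha+\Lambda\sum_{i,j}\E\int_0^\theta\big|\Psi^{\partial_{ij}\psi}_s\big|\,\ud s .
\end{equation}

We use this inequality twice. Fix probability densities $\rho\in C_c^\infty(B_1)$ and $\bar\rho\in C_c^\infty(B_2)$, with $\bar\rho$ bounded away from zero on $B_1$. Put $A_t=\int A^z_t\bar\rho(z)\ud z$. From \eqref{eq:basic} with $\psi=\bar\rho$, together with \eqref{eq:wlog} and \eqref{eq:meanzero},
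\begin{equation}\label{eq:waste}
\E A_T\lesssim\delta\Lambda .
\end{equation}
This crude bound will now be used to improve the right-hand side of \eqref{eq:basic} for $\psi=\rho$.

\subsection{Second differences along the path}
Fix indices $i,j$ and set
\[
q=\delta^{-1}\Psi_{\partial_{ij}\rho},\qquad Q_t=\delta^{-1}\Psi^{\partial_{ij}\rho}_t,\qquad O_t=\sup_{t\le s\le t+\ell}|Q_s-Q_t| .
\]
The function $q$ vanishes where $\phi$ is affine in space on the region of averaging. It is Lipschitz with constant $C/\delta$ in $y$ and with constant $C$ in $G$. By \eqref{eq:meanzero}, $|q|\lesssim1$ when $|G|\le R$.

The next lemma shows that the uncontrolled diffusion averages $q$ out, that $Q$ changes slowly, and that control is wasteful while $Q$ is not small.

\begin{lemma}\label{lem:Q}
\leavevmode
\begin{itemize}
\item[(i)] If $|G|\le R$, then $\|P_\ell[q(s,\cdot,G)]\|_\infty\lesssim\eta$ for every $s$.
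\item[(ii)] $\int_0^{(T-\ell)^+}\E[O_t^2]\,\ud t\lesssim\eta^3$.
\item[(iii)] Almost surely, whenever $0\le t\le t'\le\theta$ and $|Q_{s-}|\ge\eta$ for all $s\in(t,t']$,
\[
\eta^2\min\{\nu_{t'}-\nu_t,\delta\}\lesssim A_{t'}-A_t .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Integration by parts gives
\begin{equation}\label{eq:q}
q(s,y,G)=-\int\langle\nabla\phi(s,y+\delta Gz),Ge_i\rangle\,\partial_j\rho(z)\,\ud z=-\langle Ge_i,\nabla_y\Psi_{\partial_j\rho}(s,y,G)\rangle .
\end{equation}
Lemma \ref{lem:smooth} and \eqref{eq:meanzero} give the bound $\lesssim\delta\ell^{-k/2}=\eta$.

(ii) Apply Lemma \ref{lem:ito} with $\psi=\partial_{ij}\rho$. This kernel has integral zero and satisfies $|\psi|\le C\bar\rho$. Hence $Q=Q_{0-}+N+V$, where $N$ is a continuous martingale and $V$ has finite variation. Let $\check V$ be the total variation process of $V$. By \eqref{eq:error} and \eqref{eq:waste}, $\E\check V_T\lesssim\Lambda$. It\^o's formula for $Q^2$ then gives
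\[
\E\langle N\rangle_T\le\E Q_T^2+2\,\E\int_{[0,T]}|Q_{s-}|\,\ud\check V_s\lesssim\Lambda .
\]
Since $O_t\lesssim1$, we have
\[
O_t^2\lesssim\sup_{t\le s\le t+\ell}|N_s-N_t|^2+\check V_{t+\ell}-\check V_t .
\]
Doob's inequality and integration in $t$ give the bound $\lesssim\ell\Lambda=\eta^3$.

(iii) For a unit vector $n$ define
\[
D(s,y,G,n)=\int\big(f(s)+\langle\nabla\phi(s,y+\delta Gz),n\rangle\big)\bar\rho(z)\,\ud z .
\]
The constraint $|\nabla\phi|\le f$ implies
\[
|\nabla\phi+fn|^2\le2f\,(f+\langle\nabla\phi,n\rangle).
\]
The kernels in \eqref{eq:q} and in $\delta\nabla_yq=\int\nabla\phi(s,y+\delta Gz)\partial_{ij}\rho(z)\ud z$ have integral zero. In both integrals we may thus replace $\nabla\phi$ by $\nabla\phi+fn$. The Cauchy--Schwarz inequality gives, for $|G|\le R$ and every unit vector $n$,
\begin{equation}\label{eq:convex}
q^2+\delta^2|\nabla_yq|^2\lesssim D(\cdot,n).
\end{equation}

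Let $\nu^c$ be the continuous part of $\nu$. Its contribution to $\ud A_s$ is $D(s,X_{s-},\Gamma_s,n_s)\ud\nu^c_s$, which controls $Q_{s-}^2\ud\nu^c_s$ by \eqref{eq:convex}. At a jump time $s\le\theta$, put $a_s=\min\{\nu_s-\nu_{s-},\delta\}$ and $p(\lambda)=q(s,X_{s-}+\lambda n_s,\Gamma_s)$. Then
\[
a_sQ_{s-}^2=a_s\,p(0)^2\le2\int_0^{a_s}\big(p^2+\delta^2|p'|^2\big)\ud\lambda
\lesssim\int_0^{a_s}D(s,X_{s-}+\lambda n_s,\Gamma_s,n_s)\,\ud\lambda\le A_s-A_{s-}.
\]
The claim follows because $\min\{\nu_{t'}-\nu_t,\delta\}\le\nu^c_{t'}-\nu^c_t+\sum_{t<s\le t'}a_s$.
\end{proof}

\begin{proposition}\label{prop:key}
We have $\E\int_0^\theta|Q_t|\,\ud t\lesssim\eta$.
\end{proposition}

\begin{proof}
By \eqref{eq:scales}, $\ell\le\eta^3$. The times $t>T-\ell$, and the times at which $|Q_t|\le2\eta$, therefore contribute $\lesssim\eta$. Fix $t\le T-\ell$ and work on the event
\[
\Omega_t=\{t<\theta,\ |Q_t|>2\eta\}\in\cF_t .
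\]
Set
\[
\varsigma=\inf\{s\ge t:|Q_s|<\eta\}\wedge\theta\wedge(t+\ell),\qquad m_t=\min\{\nu_\varsigma-\nu_t,\delta\}.
\]
Lemma \ref{lem:Q}(iii) gives
\begin{equation}\label{eq:mt}
m_t\lesssim\eta^{-2}(A_{t+\ell}-A_t).
\end{equation}

Start two processes from $X_t$ at time $t$, both driven by $W$. The process $Y$ has no control and no added noise. The process $X'$ has noise level $\gamma_2$ and is controlled by
\[
\mathbf 1_{\{t<s\le\varsigma,\ \nu_s-\nu_t\le\delta\}}\,\ud\xi_s .
\]
This control has variation at most $m_t$. By Lemma \ref{lem:stab} and $\gamma\sqrt\ell/\delta=\sqrt{\ell\Lambda}\le\eta$,
\begin{equation}\label{eq:XY}
\delta^{-1}\E_t|X'_{t+\ell}-Y_{t+\ell}|\le C\big(\delta^{-1}\E_tm_t+\eta\big).
\end{equation}
Also $\E_t|\Gamma_{t+\ell}-\Gamma_t|\lesssim\sqrt\ell\le\eta$.

Consider the event
\[
\mathcal B_t=\{\theta\le t+\ell\}\cup\{O_t>\eta\}\cup\{m_t=\delta\}.
\]
On $\Omega_t\setminus\mathcal B_t$ we have $\varsigma=t+\ell$, $X'_{t+\ell}=X_{t+\ell}$ and $|Q_{t+\ell}-Q_t|\le\eta$. The bounds on $q$ and on its Lipschitz constants thus give, on $\Omega_t$,
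\[
|Q_t-q(t+\ell,Y_{t+\ell},\Gamma_t)|\lesssim\eta+\mathbf 1_{\mathcal B_t}+|\Gamma_{t+\ell}-\Gamma_t|+\delta^{-1}|X'_{t+\ell}-Y_{t+\ell}| .
\]
By the Markov property of $Y$ and Lemma \ref{lem:Q}(i), $|\E_tq(t+\ell,Y_{t+\ell},\Gamma_t)|\lesssim\eta$. Take conditional expectations and use \eqref{eq:mt}, \eqref{eq:XY} and Markov's inequality. On $\Omega_t$ we get
\[
|Q_t|\lesssim\eta+\P_t(t<\theta\le t+\ell)+\eta^{-2}\,\E_t\big[O_t^2+\delta^{-1}(A_{t+\ell}-A_t)\big].
\]
Now take expectations and integrate in $t$. The second term contributes at most $\ell$. By Lemma \ref{lem:Q}(ii) and \eqref{eq:waste}, the third contributes $\lesssim\eta^{-2}(\eta^3+\ell\Lambda)=2\eta$.
\end{proof}

\subsection{Conclusion of the proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:fast}]
Insert Proposition \ref{prop:key} into \eqref{eq:basic} with $\psi=\rho$. By \eqref{eq:scales},
\[
\phi(0,x)-\cJ^*\lesssim\delta^\alpha+\delta\Lambda\eta=2\delta^\alpha .
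\]
The constants do not depend on $x$ or $\xi$. The argument applies with the same constants at any initial time. Hence, for an absolute constant $m$,
\begin{equation}\label{eq:cauchy}
|u^{\gamma_1}-u^{\gamma_2}|\le C\delta^{\alpha-m\varepsilon}\qquad\text{for all }\gamma_1,\gamma_2\in(0,\gamma].
\end{equation}
Take $\gamma_1=\gamma$ and let $\gamma_2\to0$, using Proposition \ref{prop:general}. For $\varepsilon$ small enough, the right-hand side of \eqref{eq:cauchy} is at most $C\gamma^\beta$. Values of $\gamma$ bounded away from zero are covered by enlarging $C$.

A general $h\in\cH^\alpha_M$ is a locally uniform limit of smooth compactly supported functions in $\cH^\alpha_{2M}$. Compare the payoff at the terminal time with the bound obtained from $\xi=0$. This shows that in all these games it suffices to consider controls with expected variation at most a fixed constant. For such controls, Lemma \ref{lem:stab} gives $\E\sup_s|X_s|\le C(1+|x|)$. The payoffs therefore converge uniformly over these controls and over all stopping times. The values converge pointwise, and the estimate passes to the limit.
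\end{proof}

\section{Sharpness of the general rate}\label{sec:sharp}

We now work under the hypotheses of Theorem \ref{thm:sharp}. As $g=0$ and $h\ge0$, the stopper does best to wait until $T$. The notation of Section \ref{sec:fast} is no longer in use. For $\delta\in(0,1)$ we put
\[
r=\delta^{(1-\alpha)/2},\qquad\cG=\partial_s+\cL .
\]
Thus $\delta/r^2=\delta^\alpha$, and a bracket of weight $w$ is short exactly when $r^w>\delta$. Constants in this section do not depend on $\delta$.

\subsection{Test functions adapted to the short brackets}
We construct functions that oscillate on the scale $\delta$ but change along the diffusion only on the time scale $r^2$.

\begin{lemma}\label{lem:test}
There are a closed ball $K\subset\cU$ and constants $c_1,C,L,\kappa_0>0$ with the following property. Let $\delta\in(0,1)$ and let $U$ be a random vector with $\P(U\in K)\ge1/2$. Then there are smooth functions $F,H$, compactly supported in $[0,\kappa_0r^2]\times\cU$, and a Borel map $\pi:\R^d\to\R^d$, such that
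\begin{gather}
\delta^m|\nabla^mF|\le C\quad(0\le m\le3),\qquad|\delta^2\Delta F-H|(s,\cdot)\le Cs,\label{eq:F1}\\
|\cG F|+\delta|\nabla\cG F|+|\cG H|\le Cr^{-2},\label{eq:F2}\\
|\pi(y)-y|\le L\delta,\qquad\E H(0,\pi(U))\ge c_1 .\label{eq:F3}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Step 1: a rescaled frame.} Shrink $\cU$ to a neighbourhood of a point at which the span of the short brackets has maximal dimension $p<d$. Finitely many brackets then generate this span on $\cU$. For each of the finitely many weights $w$ up to the largest one involved, shrink $\cU$ again so that the brackets of weight at most $w$ have constant rank. After a last shrinking we obtain a smooth frame $Y_1,\dots,Y_d$ on $\cU$ with two properties. First, $Y_1,\dots,Y_p$ are short brackets, of weights $w_1,\dots,w_p$. Second, each short bracket of weight $w$ is a combination, with smooth coefficients, of those $Y_i$ with $i\le p$ and $w_i\le w$. Put
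\[
Z_i=r^{w_i}Y_i\quad(i\le p),\qquad Z_i=\delta Y_i\quad(i>p).
\]
All the scaling factors lie in $[\delta,1]$.

Call a family of vector fields \emph{tame} if its coefficients in the frame $(Z_i)$ are locally bounded, with all their spatial derivatives, uniformly in $\delta$ and any other parameter. For any fixed smooth field $V$, the field $\delta V$ is tame. If $V$ is a bracket of weight $w$, then $r^wV$ is tame. This follows from the choice of frame when $V$ is short, and from $r^w\le\delta$ otherwise. By the Jacobi identity, the commutator of two brackets is a linear combination of brackets whose weight is the sum of the two weights. Consequently the fields
\begin{equation}\label{eq:tame}
[Z_i,Z_j],\qquad r^2[\sigma_0,Z_i],\qquad r\sigma_j\ \ (j\ge1),\qquad\delta\partial_l
\end{equation}
are tame.

Fix concentric closed balls $K\subset K'\subset\cU$ of different radii. Let $\Xi_s$ be the flow of $\sigma_0$. Choose $\kappa_0$ so that, for $s\le\kappa_0$, it keeps a neighbourhood of $K'$ in a compact subset of $\cU$. Write $\Xi_s^*$ for the pull-back, and $r^2[\sigma_0,Z_i]=\sum_l\lambda_{il}Z_l$. Then
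\[
\partial_s\Xi_s^*Z_i=r^{-2}\sum_l(\lambda_{il}\circ\Xi_s)\,\Xi_s^*Z_l .
\]
In the time variable $s/r^2$, this is a linear equation with uniformly smooth coefficients. Hence the fields $\Xi_s^*Z_i$ are tame near $K'$ for $s\le\kappa_0r^2$, and so are the fields $V_{j,s}=r\,\Xi_s^*\sigma_j$, $j\ge1$.

\emph{Step 2: charts.} For $y\in K$ put $\Phi_y(a)=\exp(\sum_ia_iZ_i)(y)$. This is the exponential chart of the fixed frame $(Y_i)$, composed with a diagonal contraction. For some $a_0>0$ independent of $y$ and $\delta$, it is therefore a diffeomorphism from a neighbourhood of $\overline B_{a_0}$ into $K'$, with uniformly bounded derivatives.

Define a matrix $S(a)$ by $\partial_{a_i}\Phi_y=\sum_lS_{li}(a)Z_l(\Phi_y)$, and write $[Z_m,Z_j]=\sum_lc^l_{mj}Z_l$. Equality of the mixed derivatives of $(s,a)\mapsto\Phi_y(sa)$ shows that $\Sigma(s)=sS(sa)$ solves
\[
\Sigma'_{li}(s)=\mathbf 1_{\{l=i\}}+\sum_{j,m}a_j\,c^l_{mj}(\Phi_y(sa))\,\Sigma_{mi}(s),\qquad\Sigma(0)=0 .
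\]
By \eqref{eq:tame}, the coefficients are smooth in $a$, uniformly in $y$ and $\delta$. Thus $S$ is uniformly smooth, and $S(0)=I$. Decrease $a_0$ so that $|S-I|\le1/2$ on $B_{a_0}$. Tame fields then pull back under $\Phi_y$ to uniformly smooth fields on $B_{a_0}$.

Fix $G\in C_c^\infty(B_{a_0/8})$ with $G(a)=|a|^2$ near $0$. Let $G_y=G\circ\Phi_y^{-1}$, extended by zero. Any fixed product of tame fields applied to $G_y$ is uniformly bounded. Write $\partial_l=\sum_im_{li}Y_i$. Since $p<d$, the coefficient of $Z_d$ in $\delta\partial_l$ is $m_{ld}$. It follows that
\[
\delta^2\Delta G_y(\Phi_y(a))=\sum_l(\delta\partial_l)^2G_y(\Phi_y(a))\ge2\sum_lm_{ld}(y)^2-C|a| .
\]
The matrix $(m_{li})$ is invertible on $K$. So there are $c_0>0$ and $a_1\in(0,a_0/8)$ with
\begin{equation}\label{eq:bump}
\delta^2\Delta G_y\ge c_0\quad\text{on }\Phi_y(B_{a_1}).
\end{equation}

\emph{Step 3: a covering.} Give $\cU$ the Riemannian metric for which $(Z_i)$ is orthonormal. Each $\Phi_y$ changes lengths by a factor between $1/2$ and $2$. For $s\le a_0$, the set $\Phi_y(B_s)$ therefore lies between the metric balls with centre $y$ and radii $s/2$ and $2s$.

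Choose a maximal $(a_1/2)$-separated subset $\mathcal N$ of $K$. The sets $\Phi_y(B_{a_1})$, $y\in\mathcal N$, cover $K$. If the supports of $G_y$ and $G_{y'}$ meet, then $y'\in\Phi_y(B_{a_0})$. The points of $\Phi_y^{-1}(\mathcal N)\cap B_{a_0}$ are $(a_1/4)$-separated, so there are at most $N=N(a_0,a_1,d)$ of them. We can thus split $\mathcal N$ into $N$ classes so that the supports within each class are disjoint. For one class, the union of the sets $\Phi_y(B_{a_1})$ contains $U$ with probability at least $1/(2N)$.

Let $F_0$ be the sum of the $G_y$ over this class. Put $H_0=\delta^2\Delta F_0$ and
\[
F(s,\cdot)=F_0\circ\Xi_{-s},\qquad H(s,\cdot)=H_0\circ\Xi_{-s},
\]
both extended by zero. Products of tame fields applied to $F_0$ or $H_0$ are uniformly bounded. This gives \eqref{eq:F1}, because $\Xi_{-s}$ differs from the identity by $O(s)$ in $C^3$. Since $(\partial_s+\sigma_0)F=0$,
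\[
\cG F(s,\cdot)=\frac1{2r^2}\sum_{j\ge1}(V_{j,s}^2F_0)\circ\Xi_{-s},
\]
and likewise for $H$. This gives \eqref{eq:F2}.

Finally, let $\pi(y)$ be a Borel choice of maximiser of $H_0$ on $y+\overline B_{L\delta}$. By the divergence theorem and $|\nabla F_0|\le C/\delta$, the average of $H_0$ on this ball is at least $-C/L$. Hence $H_0(\pi(y))\ge\max\{H_0(y),-C/L\}$. By \eqref{eq:bump}, $\E H_0(\pi(U))\ge c_0/(2N)-C/L$. A large $L$ gives \eqref{eq:F3}.
\end{proof}

\subsection{Construction of the running payoff}
Let $x$ be the centre of $K$. Choose $t_0\in(0,T)$ so that, with probability at least $3/4$, the process $X^{0,0}$ started at $x$ stays until time $t_0$ in the concentric ball of half the radius. By Lemma \ref{lem:stab} there is $\varepsilon_0>0$ such that
\begin{equation}\label{eq:stay}
\P\big(X^{0,\xi}_s\in K\text{ for all }s\le t_0\big)\ge\tfrac12\qquad\text{whenever }\E\nu_T\le\varepsilon_0 .
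\end{equation}

\begin{lemma}\label{lem:block}
There are constants $\kappa\in(0,t_0]$ and $\Theta,C>0$ with the following property. Let $\gamma^2=\Theta\delta^{1+\alpha}\le1$ with $\delta\in(0,1)$, and let $I=[s',s'']\subset[0,t_0]$ have length at least $\kappa r^2$. Let $\bar\xi$ be a control that is constant after $s'$ and has expected variation at most $\varepsilon_0$. Then there is $\tilde h\in C_c^\infty((s',s'')\times\cU)$ such that:
\begin{itemize}
\item[(i)] $|\tilde h|\le C\delta^\alpha$ and $|\tilde h(s,y)-\tilde h(s,y')|\le C|y-y'|^\alpha$;
\item[(ii)] every control $\xi$ satisfies $\E\big[\int_I\tilde h(s,X^{\gamma,\xi}_s)\ud s+\nu_{s''}-\nu_{s'}\big]\ge0$;
\item[(iii)] one can add to $\bar\xi$ finitely many jumps in $I$, of total size $J$, so that the resulting control $\xi$ satisfies $\E\big[\int_I\tilde h(s,X^{0,\xi}_s)\ud s+J\big]\le-|I|\delta^\alpha$.
\end{itemize}
\end{lemma}

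\begin{proof}
Let $\bar X=X^{0,\bar\xi}$. Divide $I$ into blocks $[t_m,t_{m+1}]$ of equal length $\ell\in[\kappa r^2/2,\kappa r^2]$, where $\kappa\le\kappa_0\wedge t_0$ is chosen below. By \eqref{eq:stay}, Lemma \ref{lem:test} applies to $U=\bar X_{t_m}$ and gives $F^m,H^m,\pi^m$. Fix a non-zero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$. Define
\[
\varphi(t_m+s,y)=c\,\delta\,\chi(s/\ell)F^m(s,y),\qquad0\le s\le\ell,
\]
and $\varphi=0$ at times outside $I$. By \eqref{eq:F1}, we can fix $c>0$ so that $|\nabla\varphi|\le1$. Set
\[
\tilde h=-(\partial_s+\cL^\gamma)\varphi .
\]
From \eqref{eq:F1}, \eqref{eq:F2} and $\delta/r^2=\delta^\alpha$, we get $|\tilde h|+\delta|\nabla\tilde h|\le C(\kappa^{-1}+\Theta)\delta^\alpha$. This gives (i) once $\kappa$ and $\Theta$ are fixed. Property (ii) follows from It\^o's formula, since $|\nabla\varphi|\le1$ and $\varphi$ vanishes at both ends of $I$.

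For (iii), let $X$ coincide with $\bar X$ before $s'$. At the start of each block let it jump to $\pi^m(\bar X_{t_m})$, and otherwise let it evolve with no control and no added noise. By Lemma \ref{lem:stab}, each jump has expected size at most $CL\delta$. Hence $\E J\le C\kappa^{-1}|I|\delta^\alpha$. By \eqref{eq:F1}--\eqref{eq:F3} and It\^o's formula for $H^m$, for $s<\ell$ we have
\[
\E\big[\delta^2\Delta F^m(s,X_{t_m+s})\big]\ge c_1-Cs-Cs/r^2\ge c_1-C\kappa .
\]
Fix $\kappa$ so that this is at least $c_1/2$. Then $\E\int_I\Delta\varphi(s,X_s)\ud s\ge c_2|I|/\delta$ for some $c_2>0$.

The jumps occur at times when $\varphi$ vanishes identically, so $\E\int_I\cG\varphi(s,X_s)\ud s=0$. Therefore
\[
\E\Big[\int_I\tilde h(s,X_s)\,\ud s+J\Big]
=-\frac{\gamma^2}2\,\E\int_I\Delta\varphi(s,X_s)\,\ud s+\E J
\le\Big(-\frac{\Theta c_2}2+\frac C\kappa\Big)|I|\delta^\alpha .
\]
None of $c_2,C,\kappa$ depends on $\Theta$. A large $\Theta$ gives (iii).
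\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:sharp}]
(i) Apply Lemma \ref{lem:block} with $I=[0,t_0]$ and $\bar\xi=0$, and put $h=1+\tilde h$. For small $\gamma$ we have $h\in\cH^\alpha_M$, with $M$ independent of $\gamma$. Parts (ii) and (iii) of the lemma give $u^\gamma(0,x)\ge T$ and $v(0,x)\le T-t_0\delta^\alpha$. Since $\delta^\alpha=(\gamma^2/\Theta)^{\alpha/(1+\alpha)}$, the claim follows.

(ii) Put $s_n=t_0(1-2^{-n})$ and $I_n=[s_n,s_{n+1}]$ for $n\ge0$. We choose inductively numbers $\gamma_n\downarrow0$, with $\gamma_n^2=\Theta\delta_n^{1+\alpha}$, and functions $\tilde h_n$ given by Lemma \ref{lem:block} on $I_n$. Let $u_n^\gamma$ and $v_n$ be the values at $(0,x)$ for the running payoff $h_n=1+\sum_{j<n}\tilde h_j$. This payoff is Lipschitz, so Proposition \ref{prop:general} gives $|u_n^\gamma-v_n|\le C_n\gamma$. The constant $C_n$ is known before $\gamma_n$ is chosen.

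Given $\gamma_n$, take a control $\bar\xi$ whose payoff for $h_n$, without added noise, is at most $v_n+\gamma_n$. As $h_n=1$ after $s_n$, we may take it constant after $s_n$. Comparison with the zero control shows that its expected variation is at most $2T\|h_n-1\|_\infty+\gamma_n$. This is below $\varepsilon_0$ if $\gamma_0$ is small. Since $\alpha<1$, the condition $|I_n|\ge\kappa\delta_n^{1-\alpha}$ holds for small $\gamma_n$. Lemma \ref{lem:block} then provides $\tilde h_n$, and
\[
v_{n+1}\le v_n+\gamma_n-|I_n|\delta_n^\alpha,\qquad u_{n+1}^{\gamma_n}\ge u_n^{\gamma_n}\ge v_n-C_n\gamma_n .
\]
For the inequality $u_{n+1}^{\gamma_n}\ge u_n^{\gamma_n}$, split the payoff at time $s_n$ and use part (ii) of the lemma.

Let $h=1+\sum_n\tilde h_n$. The summands have disjoint supports in time and tend to zero uniformly, so $h\in\cH^\alpha_M$. If $(\gamma_n)$ decreases fast enough, then $T\|h-h_{n+1}\|_\infty\le\gamma_n$. For this $h$,
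\[
u^{\gamma_n}(0,x)-v(0,x)\ge|I_n|\,\Theta^{-\alpha/(1+\alpha)}\gamma_n^{2\alpha/(1+\alpha)}-(C_n+3)\gamma_n .
\]
Because $2\alpha/(1+\alpha)<1$, we can choose each $\gamma_n$ so small that the right-hand side exceeds $\omega(\gamma_n)\gamma_n^{2\alpha/(1+\alpha)}$.
\end{proof}

\subsection{Exact criteria}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Part (i) follows from the two theorems, since for $\alpha\le1-2/k$ every short bracket has weight less than $k$. In part (ii), the only non-zero brackets are, up to sign, the columns of $B^m\sigma$, of weight $2m+1$. Again one of the two theorems applies.

In part (iii), suppose first that the brackets span everywhere. Periodicity and compactness give Assumption \ref{ass:H}(a) for some $k$, and Theorem \ref{thm:fast} applies.

Suppose next that they span a space of dimension $p<d$ at some point $x$. Nagano's theorem \cite{Na} states that a Lie algebra of real-analytic vector fields has an integral manifold through every point. Apply it to the algebra generated by $\partial_s+\sigma_0,\sigma_1,\dots,\sigma_{d'}$ on $\R^{d+1}$. Near $(0,x)$, the integral manifold is the zero set of a submersion $\psi$ with values in $\R^{d-p}$. Since $\partial_s+\sigma_0$ is tangent to it, the spatial derivative of $\psi$ has full rank there. The functions $\sigma_j\psi$, $j\ge1$, and $\cG\psi$ vanish on $\{\psi=0\}$, so they are locally $O(|\psi|)$. By It\^o's formula and Gronwall's lemma, $\psi(s,X^{0,0}_s)=0$ until $(s,X^{0,0}_s)$ leaves a small neighbourhood of $(0,x)$.

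Take $G\in C_c^\infty(\R^{d-p})$ with $G(a)=|a|^2$ near $0$. Take a cut-off $\chi_1$ with small support, equal to $1$ near $x$, and a non-zero $\chi\in C_c^\infty(0,t_1)$ with $0\le\chi\le1$. Put
\[
\varphi(s,y)=c\,\gamma\,\chi(s)\chi_1(y)\,G(\psi(s,y)/\gamma),\qquad h=1-(\partial_s+\cL^\gamma)\varphi,
\]
with $c>0$ so small that $|\nabla\varphi|\le1$. On the support of $\varphi$ we have $|\sigma_j\psi|+|\cG\psi|\le C\gamma$. Hence $|h-1|\le C\gamma$ and $|\nabla h|\le C$. So $h\in\cH^1_M$ for small $\gamma$, with $M$ independent of $\gamma$.

Everywhere $\Delta\varphi\ge-C\chi/\gamma$, while $\Delta\varphi\ge c'\chi/\gamma$ on $\{\psi=0\}$ near $(0,x)$. These two constants do not depend on $t_1$. If $t_1$ is small, the process is unlikely to leave that neighbourhood before $t_1$, and then $\E\int_0^T\Delta\varphi(s,X^{0,0}_s)\ud s\ge c''/\gamma$ with $c''>0$. For $f\equiv1$ and $g\equiv0$, It\^o's formula now gives $u^\gamma(0,x)\ge T$, and the zero control gives $v(0,x)\le T-c''\gamma/2$. Thus the rate is not improvable.
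\end{proof}

\end{document}
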